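\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage,enumitem}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tH}{\widetilde{H}}
\newcommand{\cone}{\widehat{\Delta}}
\DeclareMathOperator{\LR}{\textsc{lr}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\lk}{lk}

\begin{document}

\title{Tight list replicability bounds for the DS dimension:\\
the factor $1/2$ is necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
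\maketitle

\begin{abstract}
Blondal, Hatami, Hatami, Lalov, and Tretiak proved that a binary class of VC dimension $d$ needs lists of size $d$ for list replicable learning at every error below $1/2$. This removed a factor of $1/2$ from the previous bound. We determine how much of their theorem survives in multiclass learning, where the DS dimension takes the place of the VC dimension.

Every class of DS dimension $d\geq2$ needs lists of size $\lceil d/2\rceil+1$ at every error below $1/2$. Conversely, we construct a finite class of DS dimension $d$ that is learnable with lists of size $\lfloor d/2\rfloor+2$ at every positive error. Thus the factor $1/2$ is necessary, and the bounds coincide for all odd $d$. The lower bound rests on an extension of their sphere covering theorem to complexes with no antipodal map. The same extension shows that the class of all $k$-labelings of $d$ points needs lists of size $d$ at every error below $1-1/k$, the error of a random guess.
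\end{abstract}

\section{Introduction}

A learner is \emph{list replicable} if, for each data distribution, its output almost always belongs to a short list of accurate hypotheses. The notion comes from \cite{CMY23,DPVV23}, where topological arguments show that some classes require long lists. A basic problem is to compare the least possible list size with the dimension that governs ordinary learning.

For binary classes this is the VC dimension. A class of VC dimension $d$ needs lists of size $d$ when the error is small in terms of $d$ \cite{CMY23}. For errors up to $1/2$, the local Borsuk--Ulam theorem of \cite{CCMY24} gave only $\lceil d/2\rceil+1$. Blondal, Hatami, Hatami, Lalov, and Tretiak \cite{BHHLT26} closed this gap. They proved that a finite open cover of $\mathbb S^t$ by subsets of open hemispheres has a point in $t+1$ of its sets, and deduced the optimal bound $d$ at every error below $1/2$.

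With an arbitrary set of labels, learning is governed by the \emph{DS dimension} of Daniely and Shalev-Shwartz \cite{DS14}, which equals the VC dimension on binary classes. It characterizes learnability \cite{BCDMY22}, and it determines the optimal sample complexity by the same formula as in the binary case \cite{Pab26}. One might therefore expect the theorem of \cite{BHHLT26} to hold with DS in place of VC. Its proof, however, needs a Boolean cube, whose realizable distributions form a sphere. The DS dimension only provides a \emph{pseudo-cube}, and pseudo-cubes of arbitrarily large dimension can avoid even two-dimensional Boolean cubes in all their projections \cite{BCDMY22}.

We show that the expected statement is false, and that half of it is true. A class of DS dimension $d\geq2$ needs lists of size $\lceil d/2\rceil+1$ at every error below $1/2$. For each odd $d\geq3$ this is attained, by one class for all these errors. So the expression that \cite{BHHLT26} improved for the VC dimension is the exact answer for the DS dimension. For even $d$, our upper and lower bounds differ by one.

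The main step is the construction of pseudo-cubes whose induced subcomplexes have no homology above the middle dimension. For the lower bound we prove a covering theorem in which a system of linear dependencies replaces the sphere. This theorem also applies to errors above $1/2$, which are meaningful once there are three or more labels.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:results} states the results and compares them with earlier work. We prove the covering theorem in Section~\ref{sec:cover} and relate topology to list size in Section~\ref{sec:framework}. Sections~\ref{sec:lower}, \ref{sec:construction}, and \ref{sec:klabels} contain the lower bound, the construction, and the result on large errors, respectively.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{List replicability.}
A \emph{class} is a set $\cC\subseteq\cY^\cX$ of \emph{concepts}. A distribution $\mu$ on $\cX\times\cY$ is \emph{realizable} if every finite sample from it is almost surely consistent with some concept. All distributions in our proofs have finite support. The loss of $h\in\cY^\cX$ is $\loss_\mu(h)\coloneqq\Pr_{(x,y)\sim\mu}[h(x)\neq y]$. A \emph{learner} is a possibly randomized map from finite samples to $\cY^\cX$. It is \emph{proper} if its outputs lie in $\cC$.

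\begin{definition}
A learner $\cA$ is $(\epsilon,L)$-list replicable for $\cC$ if for every $\delta>0$ there is an $n$ such that each realizable $\mu$ has a set $\mathcal L$ of at most $L$ hypotheses, all of loss at most $\epsilon$, with
\[
\Pr_{S\sim\mu^n}[\cA(S)\in\mathcal L]\geq1-\delta.
\]
The least $L$ for which such a learner exists is denoted $\LR(\cC,\epsilon)$, and is $\infty$ if there is none.
\end{definition}

\paragraph{Pseudo-cubes and the DS dimension.}
Let $B\subseteq\cY^d$ be finite and nonempty. An \emph{$i$-line} of $B$ is a maximal set of concepts that agree outside coordinate $i$. Distinct concepts on an $i$-line are \emph{$i$-neighbors}. We call a concept \emph{complete} if it has an $i$-neighbor for every $i$. The class $B$ is a \emph{$d$-dimensional pseudo-cube} if all its concepts are complete. The \emph{DS dimension} of $\cC$ is the supremum of the $d$ for which the restriction of $\cC$ to some $d$ points contains a $d$-dimensional pseudo-cube.

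More generally, $B$ is an \emph{$\ell$-pseudo-cube} if every line has at least $\ell+1$ concepts. This defines the \emph{$\ell$-DS dimension} \cite{CP23} in the same way, and $\ell=1$ gives the DS dimension. A \emph{slice} of $B$ is obtained by keeping the concepts with a given label at one coordinate, and then deleting that coordinate. A nonempty slice of an $\ell$-pseudo-cube is an $\ell$-pseudo-cube.

\paragraph{The complex of a class.}
We identify $c\in B$ with the set $\{(i,c_i):i\in[d]\}$. These sets are the facets of a simplicial complex $K(B)$, with vertex set $V(B)$. Its geometric realization $\Delta_B\subseteq\R^{V(B)}$ is the space of realizable distributions. We write
\[
\cone_B\coloneqq\{s\mu:0\leq s\leq1,\ \mu\in\Delta_B\}
\]
for the cone over it. Slices of $B$ correspond to links of vertices. Products of classes on disjoint coordinates correspond to joins.

\paragraph{Leray number.}
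Let $K[W]$ be the subcomplex of $K$ induced on a vertex set $W$. The \emph{Leray number} $\lambda(K)$ is the least $m\geq0$ such that $\tH_n(K[W];\mathbb F)=0$ for all $n\geq m$, all $W$, and all fields $\mathbb F$. As usual, the complex $\{\varnothing\}$ has reduced homology in degree $-1$ only. We put $\lambda(B)\coloneqq\lambda(K(B))$. For example, $\lambda(\{0,1\}^d)=d$.

\section{Main Results}\label{sec:results}

\subsection{A covering theorem without spheres}

Identify the labels of a finite class with distinct real numbers. The following notion stands in for the fundamental class of a sphere.

\begin{definition}
Let $B\subseteq\R^t$ be finite and let $t,\ell\geq1$. A \emph{cycle of order $\ell$} on $B$ is a function $z\colon B\to\R$, not identically zero, such that
\[
\sum_{c\in E}z(c)\,p(c_i)=0
\]
for every $i\in[t]$, every $i$-line $E$, and every polynomial $p$ of degree less than $\ell$.
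\end{definition}

If faces are oriented by the order of the coordinates, a cycle of order $1$ is exactly a nonzero element of $\tH_{t-1}(K(B);\R)$.

A \emph{randomized hypothesis} is a vector $u\in[0,1]^{V(B)}$ with $\sum_yu(i,y)\leq1$ for each $i$. Its accuracy on $\mu\in\Delta_B$ is $\langle\mu,u\rangle$.

\begin{restatable}{theorem}{coverthm}\label{thm:cover}
Suppose that a finite class $B\subseteq\R^t$ has a cycle of order $\ell$. Let $U_1,\dots,U_N$ be an open cover of $\cone_B$, and let $u_1,\dots,u_N$ be randomized hypotheses such that
\[
\langle\mu,u_j\rangle>\frac1{\ell+1}\qquad\text{for all }j\text{ and all }\mu\in U_j\cap\Delta_B.
\]
Then some point lies in $t+1$ of the sets $U_j$.
\end{restatable}

This contains the sphere covering theorem of \cite{BHHLT26}. Take $B=\{\pm1\}^t$, $\ell=1$, and $z(c)=\prod_ic_i$. Then $\cone_B$ can be identified with the upper half of $\mathbb S^t$, with equator $\Delta_B$. For a set inside the open hemisphere centered at $w$, take $u(i,y)=(1+yw_i)/2$.

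\subsection{List replicability and the DS dimension}

The result that we wish to extend is the following.

\begin{theorem}[\cite{BHHLT26}]\label{thm:vc}
A binary class $\cC$ of VC dimension $d$ satisfies $\LR(\cC,\epsilon)\geq d$ for all $\epsilon<1/2$.
\end{theorem}

For multiclass problems, Theorem~\ref{thm:vc} gives a lower bound by the Natarajan dimension, which is the largest dimension of a Boolean cube inside a restriction of the class. That dimension can be $1$ while the DS dimension is arbitrarily large \cite{BCDMY22}. Theorem~\ref{thm:cover} gives a bound in the DS dimension itself.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
If $\cC$ has DS dimension at least $d\geq2$, then
\[
\LR(\cC,\epsilon)\geq\left\lceil\frac d2\right\rceil+1\qquad\text{for all }\epsilon<\frac12.
\]
More generally, if $\cC$ has $\ell$-DS dimension at least $d\geq2$, then $\LR(\cC,\epsilon)\geq\lceil d/(\ell+1)\rceil+1$ for all $\epsilon<\ell/(\ell+1)$.
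\end{restatable}

The cycle needed for this theorem comes from counting monomials. The count is the one Pabbaraju \cite{Pab26} used to bound one-inclusion density, building on \cite{HMMS26}. Our main result is that the factor $1/2$ lost in this count cannot be recovered.

\begin{restatable}{theorem}{upperthm}\label{thm:upper}
For every $d\geq2$ there is a finite class $\cC_d$ of DS dimension $d$ such that
\[
\LR(\cC_d,\epsilon)\leq\left\lfloor\frac d2\right\rfloor+2\qquad\text{for all }\epsilon\in(0,1),
\]
by a proper deterministic learner. In particular, for odd $d$ we have $\LR(\cC_d,\epsilon)=\lceil d/2\rceil+1$ for all $\epsilon\in(0,1/2)$.
\end{restatable}

The class $\cC_d$ comes from the exact solution of an extremal problem.

\begin{restatable}{theorem}{leraythm}\label{thm:leray}
For every $d\geq1$, the least Leray number of a $d$-dimensional pseudo-cube is $\lfloor d/2\rfloor+1$.
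\end{restatable}

The closest earlier construction is due to Matou\v sek and Tancer \cite{MT08}. Following Wegner \cite{Weg75}, they used joins of dunce hats to separate the Leray number from collapsibility. If each dunce hat is barycentrically subdivided, these joins are pseudo-cubes with Leray number $2d/3$. Joins of one fixed example cannot reach the ratio $1/2$, since the Leray number is additive under joins of equal complexes. We use a recursion in which each new pair of coordinates raises the Leray number by only one.

The passage from homology to a learner is known for binary classes: Zhang \cite{Zha26} bounds their list size by the cohomology of links. Lemma~\ref{lem:learner} is the multiclass form of this criterion, and we include its proof.

\subsection{Errors above $1/2$}

With $k$ labels, a random guess has error $1-1/k$. For full products, the range of errors in Theorem~\ref{thm:vc} extends up to this value with no loss in the list size.

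\begin{restatable}{theorem}{kthm}\label{thm:k}
Let $k\geq2$ and $d\geq3$. Then $\LR([k]^d,\epsilon)=d$ for $0<\epsilon<1-1/k$, whereas $\LR([k]^d,\epsilon)\leq k$ for $\epsilon>1-1/k$.
\end{restatable}

\subsection{Open Questions}

Theorems~\ref{thm:lower} and~\ref{thm:upper} leave two possible values in each even dimension.

\begin{question}
For every even $d$, is there a class of DS dimension $d$ that is learnable with lists of size $d/2+1$?
\end{question}

The number of labels in $\cC_d$ grows rapidly with $d$, while for two labels there is no loss at all.

\begin{question}
For a fixed number $k\geq3$ of labels, what is the infimum of the ratio between the list size and the DS dimension?
\end{question}

\section{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

\coverthm*

We construct a map $\psi_c\colon[0,1]^t\to\R^t$ for each concept $c$ and sum the integrals of their Jacobians against the cycle. Small overlap makes every Jacobian vanish, whereas Stokes' theorem shows that the sum is nonzero.

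\begin{proof}
Assume that every point lies in at most $t$ of the sets. Let $z$ be the cycle, fix $c^*\in B$ with $z(c^*)\neq0$, and let $\varphi_i\colon\R\to\{0,1\}$ be the indicator of $c^*_i$. Write $\cR$ for the compact convex set of randomized hypotheses.

\emph{Averaging the hypotheses.}
Extend each $U_j$ to an open subset of $\R^{V(B)}$ that meets $\cone_B$ exactly in $U_j$. Choose smooth nonnegative functions $f_j$ whose closed supports lie in these open sets and whose sum is $1$ on $\cone_B$. Then $g\coloneqq\sum_jf_ju_j$ maps $\cone_B$ into $\cR$, and $\langle\mu,g(\mu)\rangle>1/(\ell+1)$ on $\Delta_B$. By compactness there is an $\alpha>1/(\ell+1)$ with
\begin{equation}\label{eq:alpha}
\langle\mu,g(\mu)\rangle>\alpha\qquad\text{for all }\mu\in\Delta_B.
\end{equation}

\emph{Interpolating at the likely labels.}
For each $i$ there are polynomials $p_{i,u}$ of degree less than $\ell$, with coefficients smooth in $u\in\R^{V(B)}$, such that
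\begin{equation}\label{eq:interp}
p_{i,u}(y)=\varphi_i(y)\qquad\text{whenever }u\in\cR\text{ and }u(i,y)\geq\alpha.
\end{equation}
Indeed, for a fixed $u\in\cR$, at most $\ell$ labels satisfy $u(i,y)\geq\alpha$, so an interpolating polynomial exists. The same polynomial works in a neighborhood of $u$, because the other labels stay below $\alpha$. Condition~\eqref{eq:interp} is preserved by convex combinations, so a smooth partition of unity combines these local choices.

\emph{The maps.}
Fix smooth functions $\beta,\chi\colon[0,1]\to[0,1]$ with
\[
\beta(0)=1,\qquad \beta=0\text{ on }[1/2,1],\qquad \chi=1\text{ on }[0,2/3],\qquad \chi(1)=0.
\]
For $c\in B$ and $x\in[0,1]^t$, define
\[
\mu_c(x)\coloneqq\frac{\sum_ix_i\,e_{(i,c_i)}}{\sum_ix_i+\prod_i\beta(x_i)}\in\cone_B,
\]
where $e_v$ denotes a standard basis vector. This is smooth in $x$, and it lies in $\Delta_B$ when $\max_ix_i\geq1/2$. When $x_j=0$, it is the same for all concepts $c$ on a $j$-line. Put
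\[
F_{c,i}(x)\coloneqq\chi(x_i)\varphi_i(c_i),\qquad
Q_{c,i}(x)\coloneqq\chi(x_i)\,p_{i,g(\mu_c(x))}(c_i),\qquad
\psi_{c,i}\coloneqq F_{c,i}-Q_{c,i},
\]
and consider
\[
I\coloneqq\sum_{c\in B}z(c)\int_{[0,1]^t}d\psi_{c,1}\wedge\dots\wedge d\psi_{c,t}.
\]

\emph{Every integrand vanishes.}
Fix $c$ and $x$. Suppose first that $\max_ix_i<2/3$. Near $x$, the map $\psi_c=(\psi_{c,i})_i$ is then a smooth function of $g\circ\mu_c$. At most $t$ of the supports of the $f_j$ contain $\mu_c(x)$. Hence, near $x$, the map $g\circ\mu_c$ takes values in the affine span of at most $t$ of the vectors $u_j$. The derivative of $\psi_c$ therefore has rank at most $t-1$.

Otherwise $\mu_c(x)\in\Delta_B$, and by \eqref{eq:alpha} some entry $(i,c_i)$ of $g(\mu_c(x))$ exceeds $\alpha$. This remains true near $x$, so $\psi_{c,i}$ is identically zero near $x$ by \eqref{eq:interp}. In both cases the integrand vanishes at $x$. Thus $I=0$.

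\emph{Evaluating the sum.}
Expand the wedge product using $\psi_{c,i}=F_{c,i}-Q_{c,i}$. The term that uses only the $F_{c,i}$ contributes
\[
\sum_{c\in B}z(c)\prod_{i=1}^t\varphi_i(c_i)\bigl(\chi(1)-\chi(0)\bigr)=(-1)^tz(c^*).
\]
Every other term is $\pm\sum_cz(c)\int\bigwedge_id\theta_{c,i}$, where each $\theta_{\cdot,i}$ is either $F_{\cdot,i}$ or $Q_{\cdot,i}$, and $\theta_{\cdot,k}=Q_{\cdot,k}$ for some $k$. By Stokes' theorem it equals, up to sign, the integral of
\[
\omega\coloneqq\sum_{c\in B}z(c)\,\theta_{c,k}\bigwedge_{i\neq k}d\theta_{c,i}
\]
over the boundary of the cube. We check that $\omega$ restricts to zero on every facet.
\begin{itemize}
\item On $\{x_j=1\}$, all the functions $\theta_{c,j}$ are zero.
\item On $\{x_j=0\}$, if $\theta_{\cdot,j}=F_{\cdot,j}$, then $j\neq k$ and each $\theta_{c,j}$ is constant.
\item On $\{x_j=0\}$, if $\theta_{\cdot,j}=Q_{\cdot,j}$, group the concepts into $j$-lines. Along one line, $\mu_c(x)$ and the functions $\theta_{c,i}$ with $i\neq j$ do not depend on $c$. Moreover $\theta_{c,j}(x)=\sum_{r<\ell}q_r(x)c_j^r$, where the $q_r$ do not depend on $c$. The sum over the line is zero because $z$ has order $\ell$.
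\end{itemize}
It follows that $I=(-1)^tz(c^*)\neq0$, a contradiction.
\end{proof}

\section{From topology to list size}\label{sec:framework}

This section contains one lemma for lower bounds and one for upper bounds. The first uses the standard cover associated with a learner \cite{CMY23,CCMY24,BHHLT26}.

\begin{lemma}\label{lem:framework}
Let $B$ be a finite class on $t$ coordinates with a cycle of order $\ell$. Suppose that the restriction of $\cC$ to distinct points $x_0,x_1,\dots,x_t$ contains $\{y_0\}\times B$ for some label $y_0$. Then $\LR(\cC,\epsilon)\geq t+1$ for all $\epsilon<\ell/(\ell+1)$.
\end{lemma}

\begin{proof}
View $\mu\in\cone_B$ as the distribution that puts mass $\mu(i,y)$ on $(x_i,y)$ and its remaining mass on $(x_0,y_0)$. It is realizable by $\cC$. Let $\cA$ be $(\epsilon,L)$-list replicable, and let $n$ be its sample size for some $\delta<1/(L+1)$. For each hypothesis $h$, put
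\[
U_h\coloneqq\left\{\mu\in\cone_B:\ \Pr_{S\sim\mu^n}[\cA(S)=h]>\frac1{L+1},\ \ \loss_\mu(h)<\frac\ell{\ell+1}\right\}.
\]
Both the probability and the loss are polynomials in $\mu$, so $U_h$ is open. These sets cover $\cone_B$, since $(1-\delta)/L>1/(L+1)$. No point lies in more than $L$ of them, since the events $\cA(S)=h$ are disjoint.

Let $u_h(i,y)$ be $1$ if $h(x_i)=y$ and $0$ otherwise. On $U_h\cap\Delta_B$ we have $\langle\mu,u_h\rangle=1-\loss_\mu(h)>1/(\ell+1)$. Theorem~\ref{thm:cover}, applied to a finite subcover, gives $L\geq t+1$.
\end{proof}

The second lemma uses a standard fact from obstruction theory.

\begin{theorem}[{\cite[Corollary 4.73]{Hat02}}]\label{thm:obstruction}
Let $\Sigma$ be a simply connected CW complex, and let $(D,D')$ be a CW pair with $H^{n+1}(D,D';\pi_n(\Sigma))=0$ for all $n$. Then every continuous map $D'\to\Sigma$ extends to $D$.
\end{theorem}

\begin{lemma}[{cf.\ \cite{Zha26}}]\label{lem:learner}
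Let $B\subseteq\cY^d$ be finite and nonempty, and let $m\geq2$. Suppose that $\tH_n(\lk\sigma;\mathbb F)=0$ for every nonempty face $\sigma$ of $K(B)$, every $n\geq m$, and every field $\mathbb F$. Then for every $\epsilon\in(0,1)$, the class $B$ has a proper deterministic $(\epsilon,m+1)$-list replicable learner.
\end{lemma}

\begin{proof}
By the universal coefficient theorems, each such link has no integral homology in degrees $n\geq m$ and no torsion in degree $m-1$. Its cohomology in degrees $n\geq m$ therefore vanishes for every coefficient group.

For a nonempty face $\sigma$, let $D_\sigma$ be the set of $\mu\in\Delta_B$ in which every vertex of $\sigma$ has maximum mass. This is the subcomplex of the barycentric subdivision spanned by the barycenters of the faces containing $\sigma$. It is a cone over $D'_\sigma\coloneqq\bigcup_{\tau\supsetneq\sigma}D_\tau$, which is homeomorphic to $\lk\sigma$. Also, $D_\sigma\cap D_\tau$ equals $D_{\sigma\cup\tau}$ if $\sigma\cup\tau$ is a face, and is empty otherwise.

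Let $\Sigma_\sigma\subseteq\R^B$ be the set of probability vectors supported on at most $m+1$ concepts, all of which contain $\sigma$. It is the $m$-skeleton of a nonempty simplex, so it is $(m-1)$-connected. Note that $\Sigma_\tau\subseteq\Sigma_\sigma$ when $\tau\supseteq\sigma$.

We construct a continuous map $\Phi\colon\Delta_B\to\R^B$ with $\Phi(D_\sigma)\subseteq\Sigma_\sigma$, by downward induction on $|\sigma|$. If $\sigma$ is a facet, both sets are single points. Otherwise $\Phi$ is already defined on $D'_\sigma$, and the groups
\[
H^{n+1}(D_\sigma,D'_\sigma;\pi_n(\Sigma_\sigma))\cong\tH^n(\lk\sigma;\pi_n(\Sigma_\sigma))
\]
vanish both for $n<m$ and for $n\geq m$. Theorem~\ref{thm:obstruction} extends $\Phi$ to $D_\sigma$.

For $\mu\in\Delta_B$, let $\rho(\mu)\in\Delta_B$ be the normalization of $v\mapsto\min\{\mu(v),\epsilon/d\}$, and put $\Psi\coloneqq\Phi\circ\rho$. Since $\mu$ has at most $d$ atoms, the face $\sigma=\{v:\mu(v)\geq\epsilon/d\}$ is nonempty and has mass at least $1-\epsilon$. As $\rho(\mu)\in D_\sigma$, the support of $\Psi(\mu)$ consists of at most $m+1$ concepts, each of loss at most $\epsilon$. We take this support as the list of $\mu$.

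On a realizable sample with empirical distribution $\hat\mu$, the learner outputs the first concept of largest weight in $\Psi(\hat\mu)$. This weight is at least $1/(m+1)$, so the output is on the list whenever $\|\Psi(\hat\mu)-\Psi(\mu)\|_\infty<1/(m+1)$. The map $\Psi$ is uniformly continuous, and $\mathbb E\|\hat\mu-\mu\|_2^2\leq1/n$ for samples of size $n$. Hence the failure probability tends to zero uniformly in $\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\lowerthm*

A pseudo-cube need not have a cycle, but one of its large projections does. The first half of the next proof follows \cite{Pab26}.

\begin{lemma}\label{lem:count}
Let $B\subseteq\R^n$ be an $\ell$-pseudo-cube, where $n\geq1$. There is a set $T\subseteq[n]$ with $|T|>n/(\ell+1)$ such that the projection $B|_T$ has a cycle of order $\ell$.
\end{lemma}

\begin{proof}
Call a monomial in $c_1,\dots,c_n$ \emph{heavy at $i$} if the exponent of $c_i$ is at least $\ell$, and \emph{light at $i$} otherwise. Its \emph{weight} is the number of heavy coordinates. Monomials span $\R^B$. Let $t$ be the least integer such that those of weight at most $t$ already span, and choose among them a basis that contains the monomial $1$.

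A monomial that is light at $i$ restricts on every $i$-line to a polynomial in $c_i$ of degree less than $\ell$. There are at most $|B|/(\ell+1)$ such lines, so at most $\ell|B|/(\ell+1)$ basis elements are light at $i$. Thus at least $|B|/(\ell+1)$ are heavy at $i$. Summing over $i$, and using that $1$ has weight zero, we get
\[
\frac{n|B|}{\ell+1}\leq t(|B|-1).
\]
Hence $t>n/(\ell+1)$.

By the minimality of $t$, some nonzero $z\in\R^B$ is orthogonal to all monomials of weight less than $t$. Then some monomial of weight $t$ is not orthogonal to $z$. Let $T$ be its set of heavy coordinates. Write it as $MM'$, where $M$ uses the variables in $T$ and $M'$ uses the others. For $b\in B|_T$, define
\[
z'(b)\coloneqq\sum_{c\in B:\ c|_T=b}z(c)M'(c).
\]
Since $\langle z',M\rangle=\langle z,MM'\rangle\neq0$, the function $z'$ is nonzero.

If a monomial $R$ in the variables of $T$ is light at some $i\in T$, then $RM'$ has weight less than $t$, and so $\langle z',R\rangle=0$. The indicator of an $i$-line of $B|_T$ is a polynomial in the variables of $T\setminus\{i\}$. Its product with a polynomial $p(c_i)$ of degree less than $\ell$ is a combination of such monomials $R$. Therefore $z'$ is a cycle of order $\ell$.
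\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Some restriction of $\cC$ contains an $\ell$-pseudo-cube of dimension at least $d$. Take a nonempty slice $B$ of it, obtained by fixing a label $y_0$ at a point $x_0$. Lemma~\ref{lem:count} gives a set $T$ with $(\ell+1)|T|>d-1$, that is, $|T|\geq\lceil d/(\ell+1)\rceil$. Now apply Lemma~\ref{lem:framework} to $\{y_0\}\times B|_T$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:leray} and~\ref{thm:upper}}\label{sec:construction}

\leraythm*

A path has two coordinates and Leray number one, and all its concepts except the two ends are complete. A product of $m$ long paths with $\{0,1\}$ therefore has the right Leray number, but it fails to be a pseudo-cube along its boundary. We first attach lower-dimensional examples along the boundary, until the number of incomplete concepts is bounded independently of the length of the paths. We then glue each remaining one to an interior concept of another copy. Gluing the boundary into the interior is the idea behind the dunce hat.

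\subsection{Three facts about the Leray number}

\begin{lemma}\label{lem:facts}
The following hold for finite classes and complexes.
\begin{enumerate}[label=(\alph*)]
\item $\lambda(\lk\sigma)\leq\lambda(K)$ for every face $\sigma$ of $K$.
\item $\lambda(B\times B')\leq\lambda(B)+\lambda(B')$.
\item Let $A$ and $Z\times B$ be classes on the same coordinates, and suppose that $K(A)\cap K(Z\times B)=K(\{c\}\times B)$ for some $c\in Z$. If $\lambda(Z)\leq r$ with $r\geq1$, then
\[
\lambda\bigl(A\cup(Z\times B)\bigr)\leq\max\{\lambda(A),\,r+\lambda(B)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a field. For (a), it suffices to treat a single vertex $v$. For $W\not\ni v$, the assertion follows from the Mayer--Vietoris sequence
\[
\tH_{n+1}(K[W\cup\{v\}])\to\tH_n((\lk v)[W])\to\tH_n(K[W]).
\]
The augmented chain complex of a join is the tensor product of those of its factors, with degrees $p$ and $q$ contributing to degree $p+q+1$. The K\"unneth formula gives (b).

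For (c), restrict all complexes to a vertex set $W$. The relative chain complex of $K(A\cup(Z\times B))$ modulo $K(A)$ equals that of $K(Z\times B)$ modulo $K(\{c\}\times B)$. With the same degree shift, this is
\[
\bigl(\widetilde C(K(Z)[W])/\widetilde C(K(\{c\})[W])\bigr)\otimes\widetilde C(K(B)[W]).
\]
The complex $K(\{c\})[W]$ is a simplex or $\{\varnothing\}$. Since $r\geq1$, the first factor has no homology in degrees $p\geq r$. The relative homology thus vanishes in degrees at least $r+\lambda(B)$, and the exact sequence of the pair gives (c).
\end{proof}

\subsection{A class with few incomplete concepts}

Let $m\geq1$. In this subsection and the next, the coordinates are $0,1,\dots,2m$.

\begin{definition}\label{def:block}
A \emph{block} is a finite class $A$ with concepts $a_1,\dots,a_N$ and $b_1,\dots,b_N$, where $N\geq1$, such that:
\begin{enumerate}[label=(\roman*)]
\item every concept other than $a_1,\dots,a_N$ is complete;
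\item every $b_j$ has label $0$ at coordinate $0$;
\item the vertex sets $\Gamma_j\coloneqq b_j\setminus\{(0,0)\}$ are pairwise disjoint, and are disjoint from every $a_k$.
\end{enumerate}
\end{definition}

By (i) and (iii), every $b_j$ is complete.

\begin{lemma}\label{lem:block}
Let $Z_0\coloneqq\{0,1\}$. Suppose that for each $1\leq s<m$ there is a $(2s+1)$-dimensional pseudo-cube $Z_s$ with $\lambda(Z_s)\leq s+1$. Then there is a block $A$ with $\lambda(A)\leq m+1$.
\end{lemma}

\begin{proof}
For an integer $n$ to be chosen below, let
\[
P\coloneqq\{(\lfloor r/2\rfloor,\lceil r/2\rceil):0\leq r\leq2n+2\}.
\]
The complex $K(P)$ is a path, so $\lambda(P)\leq1$. All concepts of $P$ are complete except its \emph{ends}, $(0,0)$ and $(n+1,n+1)$.

Split the coordinates $1,\dots,2m$ into $m$ pairs, indexed by $[m]$. We build $A$ as a union of \emph{pieces}. A piece of \emph{level} $s$, where $0\leq s\leq m-1$, has the form
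\[
Z\times P^{[m]\setminus J}.
\]
Here $J\subseteq[m]$ has size $s$, and $Z$ is a copy of $Z_s$ on coordinate $0$ and the pairs in $J$. By a copy we mean the result of renaming the labels injectively in each coordinate.

The only piece of level $0$ is $\{0,1\}\times P^{[m]}$. A piece $Z\times P^{[m]\setminus J}$ of level $s\leq m-2$ has one \emph{child} for each choice of a concept $c\in Z$, a pair $j\notin J$, and an end $e$ of $P$. This child is
\[
Z'\times P^{[m]\setminus(J\cup\{j\})},
\]
where $Z'$ is a copy of $Z_{s+1}$ that contains $(c,e)$, with $e$ placed on pair $j$. All vertices of $K(Z')$ outside $(c,e)$ receive labels that have not been used before. Let $A$ be the union of all pieces.

\emph{The Leray number.}
The piece of level $0$ has Leray number at most $m+1$, by Lemma~\ref{lem:facts}(b). Add the other pieces in order of level. The complex of a child meets the complex built so far exactly in
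\[
K\bigl(\{(c,e)\}\times P^{[m]\setminus(J\cup\{j\})}\bigr).
\]
Indeed, these faces belong to its parent, and all its other faces contain a new vertex. We have $(s+2)+(m-s-1)=m+1$, so parts (b) and (c) of Lemma~\ref{lem:facts} show that the Leray number stays at most $m+1$.

\emph{The concepts $a_j$.}
A piece of level $m-1$ has the form $Z\times P$. Call its concepts $(c,e)$ with $e$ an end \emph{terminal}, and let $a_1,\dots,a_N$ be all the terminal concepts. To check (i), take a concept of $A$ and a piece of the highest level containing it. If none of its $P$-components is an end, it is complete within that piece. If one of them is an end, the level must be $m-1$, since otherwise the concept would lie in a child. In that case it is terminal.

The number of pieces does not depend on $n$, and each piece of level $m-1$ has $2|Z_{m-1}|$ terminal concepts. Thus $N$ is bounded independently of $n$, and we choose $n$ so that $n\geq N$.

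\emph{The concepts $b_j$.}
For $j\in[N]$, let $b_j\coloneqq(0,j,j,\dots,j)$. It belongs to the piece of level $0$ and satisfies (ii), and the sets $\Gamma_j$ are pairwise disjoint. By induction on the level, every label of a factor $Z$ outside coordinate $0$ is either $0$, or $n+1$, or one of the new labels. Hence no terminal concept uses a label from $\{1,\dots,n\}$ outside coordinate $0$. This proves (iii).
\end{proof}

\subsection{Closing up}

We now identify $a_j$ in one copy of a block with $b_j$ in another. A finite group indexes the copies. It is chosen so that the only unintended identifications are between single vertices, which affect homology only in degrees $0$ and $1$.

\begin{lemma}\label{lem:close}
For every block $A$ there is a pseudo-cube $Z$ on the same coordinates with $\lambda(Z)\leq\max\{\lambda(A),2\}$.
\end{lemma}

\begin{proof}
We write $a_j(i)$ for the label of $a_j$ at coordinate $i$. Let $Y$ be the set of labels that $A$ uses at coordinate $0$, and put $Y'\coloneqq Y\setminus\{0\}$. Choose a large finite set $\Omega\supseteq Y$ and permutations $\pi_1,\dots,\pi_N$ of $\Omega$ such that
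\begin{equation}\label{eq:perms}
\pi_j(0)=a_j(0),\qquad\text{and}\qquad Y,\ \pi_1(Y'),\ \dots,\ \pi_N(Y')\ \text{ are pairwise disjoint}.
\end{equation}
Let $G\coloneqq\operatorname{Sym}(\Omega)\times(\Z/3\Z)^N$ act on $\Omega$ through its first factor. Put $s_0\coloneqq1$ and $s_j\coloneqq(\pi_j,e_j)$, where $e_j$ is the $j$th basis vector. The second factor shows that
\begin{equation}\label{eq:sidon}
\text{the elements } s_js_k^{-1}\ \ (0\leq j,k\leq N,\ j\neq k)\ \text{ are distinct and different from }1.
\end{equation}

A vertex of $K(A)$ outside coordinate $0$ has \emph{type} $j$ if it lies in $\Gamma_j$, and type $0$ if it lies in none of these sets. For $g\in G$, rename the vertices by
\[
\iota_g(i,y)\coloneqq
\begin{cases}
(0,\ g\cdot y)&\text{if }i=0,\\
(i,\ (y,g))&\text{if }(i,y)\text{ has type }0,\\
(i,\ (a_j(i),gs_j^{-1}))&\text{if }(i,y)\text{ has type }j\geq1.
\end{cases}
\]
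In the last two cases, we call the group element in the new label its \emph{tag}. A vertex of type $j\geq0$ receives the tag $gs_j^{-1}$. Different types receive different tags, and $\Gamma_j$ has one vertex in each nonzero coordinate, so $\iota_g$ is injective. Define
\[
Z\coloneqq\bigcup_{g\in G}\iota_g(A).
\]
The vertices of $a_j$ outside coordinate $0$ have type $0$. Together with \eqref{eq:perms}, this gives
\begin{equation}\label{eq:glue}
\iota_g(a_j)=\iota_{gs_j}(b_j).
\end{equation}
Thus every concept of $Z$ is the image of a complete concept of $A$. Each $\iota_g$ preserves $i$-neighbors, so $Z$ is a pseudo-cube.

It remains to bound $\lambda(Z)$. Call a face $\sigma$ of $K(A)$ \emph{redundant} if $|\sigma|\geq2$ and $\sigma\subseteq b_j$ for some $j$. This $j$ is unique.

\begin{claim}\label{claim:injective}
Let $\sigma$ and $\sigma'$ be non-redundant faces with at least two vertices. If $\iota_g(\sigma)=\iota_{g'}(\sigma')$, then $g=g'$ and $\sigma=\sigma'$.
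\end{claim}

\begin{proof}[Proof of Claim]
Since $\iota_g$ is injective, it suffices to prove $g=g'$. The common image has a vertex outside coordinate $0$, so it carries at least one tag.

Suppose it carries two different tags. Write them as $gs_j^{-1}=g's_{j'}^{-1}$ and $gs_k^{-1}=g's_{k'}^{-1}$, where $j\neq k$ and $j'\neq k'$. Then $s_js_k^{-1}=s_{j'}s_{k'}^{-1}$. By \eqref{eq:sidon} we have $j=j'$, and hence $g=g'$.

Suppose instead that it carries a single tag $h$. Then the vertices of $\sigma$ outside coordinate $0$ all have one type $j$, and $g=hs_j$. Similarly $g'=hs_{j'}$. Assume that $j\neq j'$, and by symmetry that $j\geq1$. As $\sigma$ is not redundant, it contains a vertex $(0,y)$ with $y\in Y'$. So the common image has a label in $h\cdot\pi_j(Y')$ at coordinate $0$. Computed from $\sigma'$, this label lies in $h\cdot Y$ if $j'=0$. If $j'\geq1$, it lies in $h\cdot\pi_{j'}(Y')$, because $\sigma'$ is not redundant. Both cases contradict \eqref{eq:perms}.
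\end{proof}

Fix a field and a set $W\subseteq V(Z)$. Let $\widetilde K$ be the disjoint union over $g\in G$ of the induced subcomplexes $K(A)[\iota_g^{-1}(W)]$, and write its faces as pairs $(g,\sigma)$. Orient all faces by the order of the coordinates. The maps $\iota_g$ give a short exact sequence of unaugmented chain complexes
\[
0\to R\to C(\widetilde K)\to C(K(Z)[W])\to0,
\]
where $R$ is defined as the kernel. We will show that $H_n(R)=0$ for $n\geq1$.

Let $E$ be the direct sum, over $g\in G$ and $j\in[N]$, of the chain complexes of the possibly empty simplices $b_j\cap\iota_g^{-1}(W)$. It has no homology in positive degrees. For a face $\sigma$ in the summand $(g,j)$, let $\bar\sigma$ be the face of $a_j$ on the same coordinates, and put
\[
\kappa(\sigma)\coloneqq(g,\sigma)-(gs_j^{-1},\bar\sigma).
\]
By \eqref{eq:glue}, this defines a chain map $\kappa\colon E\to R$. The face $\bar\sigma$ is never redundant. By Claim~\ref{claim:injective}, the non-redundant faces of $\widetilde K$ of dimension $n\geq1$ therefore map bijectively to the $n$-faces of $K(Z)[W]$. So $\kappa$ is an isomorphism in every degree $n\geq1$.

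In degree $0$, the map $\kappa$ is injective on boundaries. To see this, let $x\in E_0$ be a boundary with $\kappa(x)=0$. For $v\in\Gamma_j$, the coefficient of $(g,v)$ in $\kappa(x)$ is the coefficient of $v$ in the summand $(g,j)$ of $x$, by (iii). All these coefficients vanish. Each summand has at most one further vertex, and its coefficients sum to zero. Hence $x=0$.

It follows that every cycle of $R$ in positive degree is the image of a cycle of $E$, and is therefore a boundary. For $n\geq\max\{\lambda(A),2\}$, both outer terms of the exact sequence
\[
H_n(\widetilde K)\to H_n(K(Z)[W])\to H_{n-1}(R)
\]
now vanish, and so does the middle one.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:leray}]
Let $B$ be a $d$-dimensional pseudo-cube. Lemma~\ref{lem:count} with $\ell=1$ gives a set $T$ with $|T|>d/2$ and $\tH_{|T|-1}(K(B|_T);\R)\neq0$. Since $K(B|_T)$ is an induced subcomplex of $K(B)$, we get $\lambda(B)\geq\lfloor d/2\rfloor+1$.

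Conversely, start from $Z_0=\{0,1\}$, which has Leray number $1$. By induction, Lemmas~\ref{lem:block} and~\ref{lem:close} give a $(2m+1)$-dimensional pseudo-cube $Z_m$ with $\lambda(Z_m)\leq m+1$ for every $m\geq0$. This settles odd $d$. For $d=2m$, take a nonempty slice of $Z_m$ and apply Lemma~\ref{lem:facts}(a).
\end{proof}

\upperthm*

\begin{proof}
Let $\cC_d$ be a $d$-dimensional pseudo-cube with Leray number $\lfloor d/2\rfloor+1\geq2$. Its domain has $d$ points, so its DS dimension is exactly $d$. By Lemma~\ref{lem:facts}(a), it satisfies the hypothesis of Lemma~\ref{lem:learner} with $m=\lfloor d/2\rfloor+1$. This gives the learner. For odd $d$, Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:k}}\label{sec:klabels}

\kthm*

\begin{proof}
On $B=[k]^{d-1}$, consider
\[
z(c)\coloneqq\prod_{i=1}^{d-1}(-1)^{c_i}\binom{k-1}{c_i-1}.
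\]
The $(k-1)$st finite difference annihilates all polynomials of degree less than $k-1$, so $z$ is a cycle of order $k-1$. Since $\{1\}\times B\subseteq[k]^d$, Lemma~\ref{lem:framework} gives $\LR([k]^d,\epsilon)\geq d$ for $\epsilon<1-1/k$. Links of nonempty faces of $K([k]^d)$ have dimension at most $d-2$, so Lemma~\ref{lem:learner} with $m=d-1$ gives the reverse inequality.

Now let $\epsilon>1-1/k$. Output the constant hypothesis whose value is a most frequent label in the sample. Its empirical loss is at most $1-1/k$. With probability tending to $1$ uniformly in the distribution, its true loss is therefore at most $\epsilon$. The constant hypotheses of loss at most $\epsilon$ form a list of size at most $k$.
\end{proof}

\end{document}
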